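# Sharp Limits of Probabilistic Gain Certificates in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

Dissipativity learning in a reproducing kernel Hilbert space (RKHS) returns a storage function whose dissipation inequality fails with probability at most $\delta$. This work determines what such a guarantee says about the $L_2$-gain of a controllable single-input single-output linear plant of order $n$, with poles in a fixed disc of radius less than one, under white Gaussian excitation. Above a threshold $\delta_*\le 1/(n+1)$, every supply rate admits a certificate. As $n\to\infty$, the threshold is asymptotic to the reciprocal of the peak group delay of the all-pass filter with the plant's poles. Below the threshold, along plants whose transfer functions and normalized group delays converge, the least certifiable gain tends to a weighted anisotropic norm at level $\lim n^{-1}\log(1/\delta)$. This is the $H_2$ norm at level zero, and it is below the true gain at every finite level unless the limiting magnitude response is constant. A Gaussian-kernel learning program with a subexponential norm budget and $e^{an}$ independent samples has the same limit at level $a$. In contrast, positive semidefinite quadratic storage functions recover the true gain from $n^3$ samples.

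## 1 Introduction

Dissipativity [2] bounds the increase of a storage function by a supply rate. With the supply rate $\gamma^2u^2-y^2$, it bounds the $L_2$-gain by $\gamma$. Dissipativity learning [3] seeks this property directly from data. Ye and Tang [1] replaced quadratic storage functions by kernel quadratic forms and fitted them by a one-class support vector machine (OC-SVM) to transitions generated by Gaussian excitation. They bounded the probability that a new transition violates the learned inequality, and presented the outcome as a confidence bound on the gain.

A gain concerns all inputs, whereas a violation probability concerns typical ones. We therefore ask how small the violation probability must be before the certified gain is correct. For linear plants of growing order $n$, under the assumptions stated below, the two formulations in [1] give very different answers. For positive semidefinite quadratic storage, any $\delta\to0$ suffices. For kernel storage there are four regimes, where $\bar\tau\ge n+1$ is the peak group delay defined in Section 2.

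| Violation probability $\delta$ | Limit of the least certifiable gain |
|---|---|
| above $(1+\epsilon)/\bar\tau$ | $0$ |
| below $(1-\epsilon)/\bar\tau$, but $e^{-o(n)}$ | the $H_2$ norm |
| $e^{-an}$ | a weighted $a$-anisotropic norm |
| superexponentially small | the true gain |

Thus no polynomial improvement of the generalization bound in [1] can by itself give a gain guarantee that is uniform in the order.

Upper bounds on violation probabilities appear in [1], [4], [5], and [5] also converts them into deterministic stability statements under further assumptions. The sequel [6] to [1] obtains pointwise error bounds for a fixed smooth plant sampled uniformly on a bounded region. The lower bounds for gain estimation in [7], [8] rest on uncertainty about the plant. Here there is no such uncertainty, since $n+1$ generic transitions identify the plant exactly. The loss comes from the form of the certificate.

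Two earlier ideas are central. Lemma 4 is a Gaussian form of Mykkeltveit's decycling construction for de Bruijn graphs [9], and the value $1/(n+1)$ for a pure delay line is essentially his theorem. The unweighted anisotropic norm is due to Vladimirov, Kurdjukov and Semyonov; see [10]. To our knowledge, the group-delay threshold and the identification of the certified gain with an anisotropic norm are new.

Section 2 sets up the problem. Section 3 treats quadratic storage, and Section 4 states the results in RKHS. These are proved in Section 5 and illustrated in Section 6. Section 7 concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The symbols $\chi,\chi_1,\chi_2,\dots$ denote independent squares of standard Gaussian variables. Integrals without limits are over $\omega\in[-\pi,\pi]$, with transfer functions evaluated at $z=e^{i\omega}$.

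## 2 Dissipative Systems and Probabilistic Certificates

Consider
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),\qquad x_t\in\mathbb R^n, \tag{1}$$
with measurable $f,h$, in a stationary regime under random inputs. Let $\mathbb P$ be the law of $\zeta=(x,u)$. Write $x^+=f(x,u)$, $\Delta V=V(x^+)-V(x)$ and $s_\gamma=\gamma^2|u|^2-|y|^2$.

As in [1], a *kernel storage function* is $V(x)=\langle\psi(x),P\psi(x)\rangle$, where $P\succeq0$ is a Hilbert–Schmidt operator. We take $\psi$ to be the canonical feature map of a Gaussian kernel, with RKHS $\mathcal H$.

**Definition 1.** For $\delta\in(0,1)$, the *certified gain* $\gamma_{\rm ker}(\delta)$ is the infimum of all $\gamma\ge0$ such that $\mathbb P[\Delta V>s_\gamma]\le\delta$ for some kernel storage function $V$. The gain $\gamma_{\rm quad}(\delta)$ is defined likewise with $V=x^{\sf T}Mx$, $M\succeq0$. The *vacuity threshold* is
$$\delta_*=\inf\{\mathbb P[\Delta V\ge0]:\ V:\mathbb R^n\to\mathbb R\text{ measurable}\}.$$

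The following lemma explains the last name.

**Lemma 1.** Let $s$ be a measurable supply rate. If $\mathbb P[\Delta V_0\ge s]<\delta$ for some measurable $V_0$, then the same holds for a kernel storage function with $P$ of rank at most one. If $\delta>\delta_*$, such a function exists for every $s$.

*Proof.* The space $\mathcal H$ is dense in $L^2$ of every probability measure on $\mathbb R^n$ [11, Ch. 4]. Choose $p_k\in\mathcal H$ with $p_k^2-\max(V_0+k,0)\to0$ in probability, and set $P=p_k\otimes p_k$. Since $x$ and $x^+$ have the same law, $\Delta(p_k^2)\to\Delta V_0$ in probability. Hence $\limsup_k\mathbb P[\Delta(p_k^2)\ge s]\le\mathbb P[\Delta V_0\ge s]$. The second claim follows from $\limsup_k\mathbb P[k\Delta V\ge s]\le\mathbb P[\Delta V\ge0]$. ∎

**Assumption 1.** The plant is $x^+=Ax+Bu$, $y=Cx+Du$, with scalar $u,y$. The pair $(A,B)$ is controllable, and the eigenvalues of $A$ satisfy $|\lambda_j|\le r<1$. The inputs are independent $N(0,1)$ variables.

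This is the Gaussian excitation of [1] with one transition per input value. We use coordinates in which $AA^{\sf T}+BB^{\sf T}=I$, so that $\mathbb P=N(0,I_{n+1})$. Only Theorem 4 depends on this choice. Define
$$\tau(\omega)=1+\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|e^{i\omega}-\lambda_j|^2},\qquad \bar\tau=\max_\omega\tau(\omega).$$
This is the group delay of the all-pass filter with poles $0,\lambda_1,\dots,\lambda_n$. Its mean is $n+1$, and $\tau\ge n(1-r)/(1+r)$. Both $\tau$ and $\tau''$ are $O(n)$, with constants depending only on $r$.

Complete $[A\ B]$ to an orthogonal matrix $U$ by a last row $[C_0\ D_0]$, and put $q_t=C_0x_t+D_0u_t$. Then
$$(x_{t+1},q_t)=U(x_t,u_t). \tag{2}$$

## 3 Certified Gain: Quadratic Case

The following theorem gives a guarantee that does not depend on the order.

**Theorem 1.** Let Assumption 1 hold, let $0<\delta\le1/200$, and define $\beta>0$ by $\Pr[\chi>1+\beta]=60\delta$. Suppose that $V=x^{\sf T}Mx$ with $M\succeq0$ satisfies $\mathbb P[\Delta V>s_\gamma]\le\delta$. Then, for $x_0=0$, every input sequence and every $k$,
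$$\sum_{t=0}^{k-1}y_t^2\le\gamma^2\Big(1+\frac k\beta\Big)\sum_{t=0}^{k-1}u_t^2 .$$

*Proof.* Write $s_\gamma-\Delta V=\zeta^{\sf T}Q\zeta$. By stationarity, $\operatorname{tr}Q=\mathbb Es_\gamma\le\gamma^2$. If $Q$ has an eigenvalue $-\mu<0$, then $\zeta^{\sf T}Q\zeta=Y-\mu\chi$, where $Y$ is a Gaussian quadratic form independent of $\chi$, and $\mathbb EY\le\gamma^2+\mu$.

We use a fourth-moment argument as in [12]. Let $Y_0=Y-\mathbb EY=\sum_i c_i(\chi_i-1)$, with variance $\sigma^2=2\sum c_i^2$. Then $\mathbb EY_0^4=3\sigma^4+48\sum c_i^4\le15\sigma^4$. Hölder's inequality gives
$$\sigma/\sqrt{15}\le\mathbb E|Y_0|=2\mathbb E\max(-Y_0,0)\le2\sigma\Pr[Y_0\le0]^{1/2}.$$
So $\Pr[Y_0\le0]\ge1/60$, which also holds when $\sigma=0$. Therefore $60\delta\ge\Pr[\chi>1+\gamma^2/\mu]$, that is, $\mu\le\gamma^2/\beta$.

It follows that $s_\gamma-\Delta V\ge-\gamma^2|\zeta|^2/\beta$ for all $\zeta$. Starting from rest, (2) gives $|\zeta_t|^2\le\sum_{j\le t}u_j^2$. Sum over $t<k$ and use $V(x_k)\ge0$. ∎

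## 4 Certified Gain in RKHS

### 4.1 The vacuity threshold

**Theorem 2.**

(i) For the nonlinear system (1), let $\varphi:\mathbb R^n\to\mathbb R$ be measurable. Suppose that $\varphi(x_t),\dots,\varphi(x_{t+d-1})$ are measurable functions of $x_t$, and that $\varphi(x_0),\dots,\varphi(x_d)$ are almost surely distinct. Then $\delta_*\le1/(d+1)$.

(ii) Under Assumption 1, $\delta_*\le1/(n+1)$, with equality if $A$ is nilpotent.

(iii) There are $c,n_0$, depending only on $r$, such that every plant of order $n\ge n_0$ satisfying Assumption 1 has
$$\big|\,1/\delta_*-\bar\tau\,\big|\le c\sqrt{n\log n}.$$

(iv) Replace the inputs in Assumption 1 by i.i.d. nonconstant inputs with finitely many values. If $A$ is not nilpotent, then $\delta_*=0$.

**Remark 1.** Theorem 2 concerns the violation probability alone, which is what a test set measures. It gives no bound on $\|P\|_{\rm HS}$. Operators of bounded norm are treated in Theorem 4.

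### 4.2 The gain below the threshold

**Assumption 2.** A sequence of plants of orders $n\to\infty$ satisfies Assumption 1 with a common $r$. The transfer functions and group delays satisfy $G_n\to G$ and $\tau_n/n\to w$ uniformly on the unit circle.

The convergence of $\tau_n/n$ always holds along a subsequence, by the Arzelà–Ascoli theorem. Let $\mathcal S$ be the set of positive, continuous, even, $2\pi$-periodic functions. With $\eta(t)=t-1-\log t$, define
$$J(S)=\frac1{4\pi}\int w\,\eta(S),\qquad R(S)=\frac{\int|G|^2S}{\int S},$$
$$\Gamma(a)^2=\sup\{R(S):S\in\mathcal S,\ J(S)\le a\},\qquad 0\le a\le\infty.$$
When $w=1$, minimizing $J$ over the scale of $S$ gives the mean anisotropy $-\frac1{4\pi}\int\log(S/\bar S)$, where $\bar S$ is the mean of $S$. In that case $\Gamma(a)$ is the $a$-anisotropic norm [10].

**Lemma 2.** The function $\Gamma$ is nondecreasing and right-continuous, with $\Gamma(0)=\|G\|_2$ and $\lim_{a\to\infty}\Gamma(a)=\Gamma(\infty)=\|G\|_\infty$. If $|G|$ is not constant, then $\Gamma(a)<\|G\|_\infty$ for every finite $a$.

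*Proof.* Only $S=1$ has $J(S)=0$. Spectra concentrated near the maxima of $|G|$ give the limit at infinity.

By Jensen's inequality, on $\{J\le a\}$ the integral of $S$ over any fixed set of positive measure is bounded above and bounded away from zero. Apply this to the whole circle and to a set on which $|G|$ stays away from its maximum. This gives the strict inequality.

By convexity,
$$J((1-t)S+t)\le(1-t)J(S),\qquad 0\le t\le1. \tag{3}$$
This replacement changes $R$ by $O(t)$, uniformly on $\{J\le a+1\}$, which gives right-continuity at $a>0$. For $a=0$, the bound $\eta(t)\ge(\sqrt t-1)^2$ shows that $J(S)\to0$ forces $S\to1$ in $L^1$. ∎

**Theorem 3.** Let Assumption 2 hold, and let $\delta_n\in(0,1)$.

(i) If $\liminf\delta_n\bar\tau_n>1$, then $\gamma_{\rm ker}(\delta_n)=0$ for all large $n$.

(ii) If $\limsup\delta_n\bar\tau_n<1$ and $n^{-1}\log(1/\delta_n)\to a\in[0,\infty]$, then $\gamma_{\rm ker}(\delta_n)\to\Gamma(a)$.

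(iii) If $\delta_n\to0$, then $\gamma_{\rm quad}(\delta_n)\to\|G\|_\infty$.

### 4.3 The gain learned from samples

Let $\zeta_1,\dots,\zeta_m$ be independent samples from $\mathbb P$. We study the following norm-constrained version of the program in [1], in which the supply rate is represented exactly:
$$\begin{aligned}\hat\gamma=\inf_{\gamma\ge0,\ P\succeq0}\ &\gamma\\ \text{s.t. }\ &\|P\|_{\rm HS}\le K_n,\qquad V(0)=0,\\ &V(x_i)\ge|x_i|^2,\quad \Delta V(\zeta_i)\le s_\gamma(\zeta_i),\quad 1\le i\le m.\end{aligned} \tag{4}$$
The constraint $V(0)=0$ is absent from [1], and the next theorem holds with or without it.

**Theorem 4.** Let Assumption 2 hold.

(i) Use the kernel $\exp(-|x-x'|^2/2n)$, and suppose that $\log K_n/\log^2n\to\infty$ and $\log K_n=o(n)$. If $m=\lceil e^{an}\rceil$ with $0<a<\infty$, then $\hat\gamma\to\Gamma(a)$ in probability.

(ii) If $m=n^3$, the least $\gamma$ for which some $V=x^{\sf T}Mx$, $M\succeq0$, satisfies $\Delta V\le s_\gamma$ on all samples tends to $\|G\|_\infty$ in probability.

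## 5 Analysis of the Violation Probability

### 5.1 Memory of the state

Let $X(z)=(zI-A)^{-1}B$, $\Theta=D_0+C_0X$ and $v(\omega)=(X(e^{i\omega}),1)$. Since $U(X,1)=(zX,\Theta)$ and $U$ is orthogonal,
$$(1-\bar zz')\,X(z)^*X(z')=\overline{\Theta(z)}\,\Theta(z')-1. \tag{5}$$
With $E=\operatorname{diag}(I_n,0)$, we have
$$-\Theta(z)\det(zI-A)=\det(zE-U)=\pm\det(I-zU^{\sf T}E)=\pm\det(I-zA).$$
Hence $\Theta(z)=\pm\prod_j(1-\bar\lambda_jz)/(z-\lambda_j)$. The $j$th factor has squared modulus $1+(1-|\lambda_j|^2)(1-|z|^2)/|z-\lambda_j|^2$. For small $\kappa>0$, this yields
$$\log|\Theta(e^{-\kappa+i\omega})|=\kappa(\tau(\omega)-1)+O(n\kappa^2). \tag{6}$$
From (5), (6) and $\operatorname{Cov}\zeta=I$, we obtain
$$|v|^2=\tau,\qquad \frac1{2\pi}\int vv^*=I,\qquad |v(\omega)^*v(\omega')|\le1+\frac2{|e^{i\omega}-e^{i\omega'}|}. \tag{7}$$

The next lemma shows that the state forgets all inputs older than about $\bar\tau$ steps, but remembers one narrow frequency band for almost that long.

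**Lemma 3.** Under Assumption 1, there is $c=c(r)$ such that the following hold for $n\ge n_0(r)$.

(a) If $N\ge\bar\tau+c\sqrt{n\log n}$, then $\sum_{k\ge N-1}|A^kB|\le n^{-10}$.

(b) There is a real moving average $Z_t$ of the inputs such that $Z_0$ and all $Z_0-Z_j$, $j\ne0$, have standard deviation at least $1/n$. For $1\le j\le\bar\tau-c\sqrt{n\log n}$, there is a vector $b_j$ with $\|Z_{t-j}-b_j^{\sf T}x_t\|_{L^2}\le n^{-20}$.

*Proof.* Put $\kappa=\sqrt{(\log n)/n}$. All implied constants depend only on $r$.

(a) By (5) and (6), $|X(z)|\le n^{O(1)}e^{\kappa\bar\tau}$ on $|z|=e^{-\kappa}$. Since $X=\sum_kA^kBz^{-k-1}$, Cauchy's estimate gives $|A^kB|\le n^{O(1)}e^{-\kappa(k-\bar\tau)}$. Sum this bound and take $c$ large.

(b) Let $\omega_0$ maximize $\tau$. Then $\tau(\omega_0+\vartheta)\ge\bar\tau-c_1n\vartheta^2$ for some $c_1=c_1(r)>0$. Set $\nu=\lceil4\pi^2c_1n\kappa\rceil$, and first let $Z$ be the complex output of the filter
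$$F(z)=\big((1+e^{i\omega_0}z^{-1})/2\big)^\nu .$$
By (2), for every $T$ the vector $(x_0,q_{-1},\dots,q_{-T})$ is an orthogonal image of the standard Gaussian vector $(x_{-T},u_{-T},\dots,u_{-1})$. Take $T\ge j+\nu$. The $L^2$ distance from $Z_{-j}$ to the linear functions of $x_0$ is then at most $\sum_{k\ge1}|\mathbb EZ_{-j}q_{-k}|$. As $|\Theta|=1$ on the unit circle,
$$\mathbb EZ_{-j}q_{-k}=\frac1{2\pi}\int \frac{F(z)z^{k-j}}{\Theta(z)}.$$

Move the contour to $z=e^{-\kappa+i(\omega_0+\vartheta)}$, $|\vartheta|\le\pi$. There,
$$|F(z)|\le e^{\kappa\nu}\big(1-e^{-\kappa}\sin^2(\vartheta/2)\big)^{\nu/2}\le e^{\kappa\nu-\nu\vartheta^2/4\pi^2},$$
while (6) gives $|1/\Theta(z)|\le n^{O(1)}e^{-\kappa\bar\tau+c_1n\kappa\vartheta^2}$. By the choice of $\nu$,
$$|\mathbb EZ_{-j}q_{-k}|\le n^{O(1)}e^{\kappa(j-k-\bar\tau)}.$$
Summing over $k$ gives the required accuracy when $c$ is large.

The moduli of the $\nu+1$ coefficients of $F$ sum to one. So the real or the imaginary part of $Z$ has variance $\sigma^2\ge1/(2\nu+2)$, and we keep that part. Since $Z_0$ and $Z_{j(\nu+1)}$ are independent, the triangle inequality gives $\sqrt2\sigma\le(\nu+1)\|Z_0-Z_j\|_{L^2}$. Finally, $(\nu+1)^{-3/2}\ge1/n$ for large $n$. ∎

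### 5.2 Periodic inputs

Fix $S\in\mathcal S$ and $N$, and let $\omega_k=2\pi k/N$, $0\le k<N$. Apply an $N$-periodic centered Gaussian input whose covariance over one period is circulant with eigenvalues $S(\omega_k)$. Along the periodic response, every $\zeta_t$ has the law
$$\mu_S=N(0,\Sigma_S),\qquad \Sigma_S=\frac1N\sum_kS(\omega_k)v(\omega_k)v(\omega_k)^* .$$
Let $\bar s$ be the average of $s_\gamma$ over one period. The increments of any measurable $V$ sum to zero over the period, so a union bound gives
$$N\mu_S[\Delta V\ge0]\ge1,\qquad N\mu_S[\Delta V>s_\gamma+\epsilon]\ge\Pr[\bar s<-\epsilon]. \tag{8}$$

For $S=1$, couple the periodic and the i.i.d. inputs so that they share $u_0,\dots,u_{1-N}$. If $N$ is as in Lemma 3(a), the two vectors $\zeta_0$ differ by at most $2n^{-10}$ in $L^2$. Together with Pinsker's inequality, this gives, for large $n$,
$$\|\Sigma_1-I\|\le5n^{-10},\qquad d_{\rm TV}(\mu_1,\mathbb P)\le n^{-9}. \tag{9}$$

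### 5.3 Storage functions that rarely increase

**Lemma 4.** For system (1), let $l_1,\dots,l_d:\mathbb R^n\to\mathbb Z$ be measurable. Suppose that, with probability at least $1-\epsilon$, we have $l_{j+1}(x^+)=l_j(x)$ for all $j<d$, and the labels $l_1(x^+),l_1(x),\dots,l_d(x)$ are distinct. Then $\delta_*\le1/(d+1)+\epsilon$.

*Proof.* Let $\xi_0,\dots,\xi_d$ be independent standard Gaussians. Put $\xi=(\xi_1,\dots,\xi_d)$ and $\xi'=(\xi_0,\dots,\xi_{d-1})$. We first construct $\Phi$ with $\Pr[\Phi(\xi')\ge\Phi(\xi)]=1/(d+1)$. For $d=1$, take the identity.

For $d\ge2$, put $\theta=2\pi/(d+1)$ and
$$H(\xi)=\sum_{j=1}^d\xi_j\sin j\theta,\qquad L(\xi)=\sum_{j=1}^d\xi_j\sum_{k=0}^{j-1}\sin k\theta .$$
Since $\sum_{k=0}^d\sin k\theta=0$, we have $L(\xi')-L(\xi)=H(\xi)$. Define
$$\Phi=-\operatorname{sgn}(H)\,(2+\arctan L).$$
This function decreases when $H$ keeps its sign, and when $H$ passes from negative to positive. Up to a null set, it therefore fails to decrease exactly when $H(\xi)>0>H(\xi')$. The identity $\sin(j-1)\theta+\sin(j+1)\theta=2\cos\theta\sin j\theta$ shows that these two Gaussians have correlation $\cos\theta$. The event thus has probability $\theta/2\pi=1/(d+1)$.

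Now attach an independent standard Gaussian $\Xi(l)$ to each integer $l$, and set
$$V(x)=\Phi\big(\Xi(l_1(x)),\dots,\Xi(l_d(x))\big).$$
The average of $\mathbb P[\Delta V\ge0]$ over $\Xi$ is at most $1/(d+1)+\epsilon$. Some realization of $\Xi$ achieves this bound. ∎

*Proof of Theorem 2.* (i) Apply Lemma 4 with $l_j(x_t)=\lfloor k\varphi(x_{t+d-j})\rfloor$, and let $k\to\infty$.

(ii) By controllability, there is $b$ with $b^{\sf T}A^jB=0$ for $j\le n-2$ and $b^{\sf T}A^{n-1}B=1$. For $\varphi=b^{\sf T}x$, we have $\varphi(x_{t+j})=b^{\sf T}A^jx_t$ when $j<n$. For $t>t'$, the difference $\varphi(x_t)-\varphi(x_{t'})$ has coefficient one on $u_{t-n}$, so it is almost surely nonzero. Thus (i) applies with $d=n$.

If $A$ is nilpotent, then $\zeta_t$ depends only on $n+1$ consecutive inputs. So $\mu_1=\mathbb P$ for $N=n+1$, and (8) gives equality.

(iii) With $N=\lceil\bar\tau+c\sqrt{n\log n}\rceil$, (8) and (9) give $\delta_*\ge1/N-n^{-9}$.

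For the converse, take $d=\lfloor\bar\tau-c\sqrt{n\log n}\rfloor$ and $l_j(x)=\lfloor n^8b_j^{\sf T}x\rfloor$. The label $l_j(x_t)$ equals $\lfloor n^8Z_{t-j}\rfloor$ unless the approximation error exceeds $n^{-16}$ or $Z_{t-j}$ lies within $n^{-16}$ of $n^{-8}\mathbb Z$. The first event has probability at most $n^{-8}$, by Chebyshev's inequality. The second has probability $O(n^{-8})$, because $Z_{t-j}$ has a unimodal density bounded by $n$.

Any two of $Z_0,\dots,Z_{-d}$ share a grid cell with probability $O(n^{-7})$. As $d=O(n)$, Lemma 4 gives $\delta_*\le1/(d+1)+O(n^{-5})$. The two bounds prove (iii), after enlarging $c$.

(iv) Project the state onto a left eigenvector with eigenvalue $\lambda\ne0$. This gives $\xi^+=\lambda\xi+bu$ in $\mathbb C$, with $b\ne0$ by controllability.

The law of $\xi$ has no atoms. Otherwise, by stationarity, the finite set of heaviest atoms would be invariant under each expanding map $\xi\mapsto(\xi-bu)/\lambda$. Its points would then be fixed by all these maps, which is impossible for two different values of $u$. Each nonempty input word has one fixed point, so almost surely no such word returns $\xi$ to itself.

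The maps $\xi\mapsto\lambda\xi+bu$ generate a countable solvable group, which is amenable. We use the following theorem [13]: the orbit relation of a nonsingular Borel action of a countable amenable group on a standard probability space is, off an invariant null set, an increasing union of Borel equivalence relations $\sim_k$ with finite classes. Apply it to a mixture, with positive weights, of all group translates of the law of $\xi$. Then $\mathbb P[\xi^+\sim_k\xi]\to1$.

Let $V_k(\xi)$ count the points in the $\sim_k$-class of $\xi$ that are reachable from $\xi$, including $\xi$ itself. Almost surely on $\{\xi^+\sim_k\xi\}$, we have $\Delta V_k\le-1$. Hence $\delta_*=0$. ∎

### 5.4 A lower bound for all storage functions

**Proposition 1.** Let Assumption 2 hold, let $a$ be finite, and let $0\le\gamma<\Gamma(a)$. There is $\epsilon>0$ such that, for large $n$ and uniformly over measurable $V$,
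$$\mathbb P[\Delta V>s_\gamma+\epsilon]\ge\begin{cases}(1-o(1))/\bar\tau_n,&a=0,\\ e^{-a'n}\ \text{ for some fixed }a'<a,&a>0.\end{cases}$$

*Proof.* If $a=0$, take $S=1$ and $N=\lceil\bar\tau_n+c\sqrt{n\log n}\rceil$. If $a>0$, take $N=n^2$ and use (3) to choose $S$ with $J(S)<a$ and $R(S)>\gamma^2$. Diagonalizing the circulant matrices shows that, in law,
$$\bar s=\frac1N\sum_k\big(\gamma^2-|G_n(e^{i\omega_k})|^2\big)S(\omega_k)\chi_k .$$
Its variance is $O(1/N)$, and its mean tends to a negative number, which we call $-2\epsilon$. For $\mathcal E=\{\Delta V>s_\gamma+\epsilon\}$, (8) gives $\mu_S(\mathcal E)\ge(1-o(1))/N$. With (9), this settles the case $a=0$.

Let $a>0$, and let $(\sigma_i,e_i)$ be orthonormal eigenpairs of $\Sigma_S$. Put $p_{ik}=|e_i^{\sf T}v(\omega_k)|^2/N$. By (7) and (9),
$$\sigma_i=\sum_kp_{ik}S(\omega_k),\qquad\sum_kp_{ik}=1+O(n^{-10}),\qquad\sum_ip_{ik}=\frac{\tau_n(\omega_k)}N.$$
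So the $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$. Jensen's inequality bounds the relative entropy of $\mu_S$ with respect to $\mathbb P$:
$${\rm KL}=\frac12\sum_i\eta(\sigma_i)\le\frac1{2N}\sum_k\tau_n(\omega_k)\eta(S(\omega_k))+o(1)=nJ(S)+o(n).$$
Under $\mu_S$,
$$\log\frac{d\mu_S}{d\mathbb P}={\rm KL}+\frac12\sum_i(\sigma_i-1)(\chi_i-1).$$
By Bernstein's inequality, this exceeds ${\rm KL}+n^{2/3}$ with probability at most $e^{-\Omega(n^{1/3})}=o(1/N)$. Consequently,
$$\mathbb P(\mathcal E)\ge\frac1{2N}e^{-{\rm KL}-n^{2/3}}\ge e^{-nJ(S)-o(n)}.$$
Any $a'\in(J(S),a)$ now works. ∎

### 5.5 A matching construction

We first need a dual description of $\Gamma$.

**Lemma 5.** Let $a$ be finite, $\gamma>\Gamma(a)$ and $g=(\gamma^2-|G|^2)/w$. There is $\theta>0$ such that $1+\theta g>0$ everywhere and
$$\Lambda(\theta):=\frac1{4\pi}\int w\log(1+\theta g)>a.$$

*Proof.* Since $\gamma>\|G\|_2$, the function $g$ is not identically zero. If $g\ge0$, let $\theta\to\infty$.

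Otherwise, put $L(S)=\frac1{4\pi}\int wgS$. The convex program $J_*=\inf\{J(S):S\in\mathcal S,\ L(S)\le0\}$ is strictly feasible, and $J_*>a$ by right-continuity of $\Gamma$. Lagrange duality gives $\theta_0\ge0$ with $J+\theta_0L\ge J_*$ on $\mathcal S$. Here $\theta_0>0$ because $J(1)=0$. Also $1+\theta_0g\ge0$, since otherwise a large bump in $S$ would make $J+\theta_0L$ unbounded below.

For $0<\theta<\theta_0$, the function $S=1/(1+\theta g)$ satisfies $J(S)+\theta L(S)=\Lambda(\theta)$ and $L(S)\le L(1)$. Hence $\Lambda(\theta)\ge J_*-(\theta_0-\theta)L(1)$. Take $\theta$ close to $\theta_0$. ∎

We also use the strict Kalman–Yakubovich–Popov (KYP) lemma [14]. It states that if $Q$ is real symmetric and $v(\omega)^*Qv(\omega)>0$ for all $\omega$, then $\zeta^{\sf T}Q\zeta-\Delta(x^{\sf T}Mx)$ is positive definite for some real symmetric $M$.

**Proposition 2.** Let Assumption 2 hold, let $a$ be finite, and let $\gamma>\Gamma(a)$. There are $\rho>0$, $a'>a$ and symmetric, possibly indefinite, matrices $M_n$ with $\|M_n\|=O(n)$ such that $V_0=x^{\sf T}M_nx$ satisfies, for large $n$,
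$$\mathbb P[\Delta V_0\ge s_\gamma-\rho]\le e^{-a'n}.$$

*Proof.* Choose $\gamma_1\in(\Gamma(a),\gamma)$, and take $g,\theta$ from Lemma 5 for $\gamma_1$. The matrix
$$W=\frac1{2\pi}\int g\,vv^*$$
is real symmetric, with $\|W\|\le\max|g|$. By (7), the measure $|v(\omega)^*v(\omega')|^2d\omega'/2\pi$ has total mass $\tau_n(\omega)$, and mass $O(1)$ outside any fixed neighborhood of $\omega$. As $g$ is continuous,
$$v^*Wv/n\to wg=\gamma_1^2-|G|^2$$
uniformly. For large $n$, we thus have $\gamma^2-|G_n|^2-v^*Wv/n>0$ at every frequency. The KYP lemma gives $M_n$ with
$$s_\gamma-\Delta V_0-\zeta^{\sf T}W\zeta/n\ge0\quad\text{for all }\zeta. \tag{10}$$

Let $e_i$ be orthonormal eigenvectors of $W$. Each eigenvalue is the average of $g$ against the probability density $|e_i^{\sf T}v|^2/2\pi$, and these densities sum to $\tau_n/2\pi$. Jensen's inequality, as in Berezin's trace inequality, gives
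$$\frac12\log\det(I+\theta W)\ge\frac1{4\pi}\int\tau_n\log(1+\theta g)=n\Lambda(\theta)+o(n).$$
By (10) and Markov's inequality,
$$\mathbb P[\Delta V_0\ge s_\gamma-\rho]\le\mathbb P[\zeta^{\sf T}W\zeta\le n\rho]\le e^{\theta n\rho/2}\det(I+\theta W)^{-1/2}.$$
This proves the probability bound for small $\rho$.

The form in (10) is nonnegative and has mean $O(1)$, so its matrix has norm $O(1)$. The matrix of $s_\gamma$ has norm at most $\gamma^2+\mathbb Ey^2$. Setting $u=0$ therefore gives $\|M_n-A^{\sf T}M_nA\|=O(1)$, and hence $\|M_n\|\le O(1)\sum_k\|A^k\|^2$. Now $\|A\|\le1$, and Lemma 3(a) gives $\|A^N\|^2\le\sum_{k\ge N}|A^kB|^2\le1/2$ for some $N=O(n)$. So the sum is $O(n)$. ∎

*Proof of Theorem 3.* Part (i) follows from Theorem 2(iii) and Lemma 1. For finite $a$, part (ii) follows from Propositions 1 and 2 and Lemma 1.

For $\gamma>\|G_n\|_\infty$, the KYP lemma gives $V=x^{\sf T}Mx$ with $\Delta V<s_\gamma$ for all $\zeta\ne0$. Setting $u=0$ gives $M\succ A^{\sf T}MA$, so $M\succeq0$. With Lemma 1, both certified gains are therefore at most $\|G_n\|_\infty$. The case $a=\infty$ of (ii) now follows by monotonicity in $\delta$ and Lemma 2.

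For (iii), the $k$-step gain of $G$ differs from that of $G_n$ by at most $\|G_n-G\|_\infty$. Since $\beta\to\infty$ in Theorem 1, $\liminf\gamma_{\rm quad}(\delta_n)$ is at least the $k$-step gain of $G$. This gain tends to $\|G\|_\infty$ as $k\to\infty$. ∎

### 5.6 From probabilities to samples

*Proof of Theorem 4.* (i) *Upper bound.* Fix $\gamma>\Gamma(a)$, and take $V_0,\rho$ from Proposition 2. By a union bound, $\Delta V_0<s_\gamma-\rho$ on all samples with probability tending to one. Put $t=|x|^2/n$. By chi-square tail bounds, there is a constant $b=b(a)>1$ such that $1/b\le t\le b$ at all $x_i$ and $x_i^+$, also with probability tending to one.

With $d=\lceil10b^2\log n\rceil$, define
$$p(x)=\Big(n^3+\frac{V_0(x)}{2n^3}\Big)\Big(1-\big(1-\tfrac tb\big)^d\Big)\Big(e^{-t/2}\sum_{k=0}^d\frac{(t/2)^k}{k!}\Big).$$
Then $p(0)=0$. For $1/b\le t\le b$, the last two factors are $1+O(n^{-10})$ and $V_0=O(n^2)$. On this shell, therefore,
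$$p^2=n^6+V_0+O(n^{-2}).$$
So $V=p^2$ satisfies all sample constraints of (4), with dissipation margin at least $\rho/2$.

The functions $e^{-t/2}x^\alpha/\sqrt{n^{|\alpha|}\alpha!}$, over multi-indices $\alpha$, form an orthonormal basis of $\mathcal H$ [11, Ch. 4]. The polynomial $e^{t/2}p$ has degree $O(\log n)$, and the absolute values of its coefficients sum to $n^{O(1)}$. Hence
$$\|p\otimes p\|_{\rm HS}=\|p\|_{\mathcal H}^2\le e^{O(\log^2n)}\le K_n.$$
Thus $\hat\gamma\le\gamma$ with probability tending to one.

*Lower bound.* Fix $0\le\gamma<\Gamma(a)$, and take $\epsilon,a'$ from Proposition 1. We use perceptron compression, as in [15]. Let
$$D_i=\psi(x_i^+)\otimes\psi(x_i^+)-\psi(x_i)\otimes\psi(x_i),\qquad\text{so that }\|D_i\|_{\rm HS}^2\le2.$$
Suppose that $P_*$ is feasible for $\gamma$. Start from $P=0$. Whenever some sample has $\langle P,D_i\rangle>s_\gamma(\zeta_i)+\epsilon$, replace $P$ by $P-\epsilon D_i/2$. At such a step $\langle P-P_*,D_i\rangle>\epsilon$, so $\|P-P_*\|_{\rm HS}^2$ falls by at least $\epsilon^2/2$. The procedure stops within $k=\lceil2K_n^2/\epsilon^2\rceil=e^{o(n)}$ steps.

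The final function $V$ is determined by a sequence of at most $k$ samples, and it satisfies $\Delta V\le s_\gamma+\epsilon$ on all the others. Apply Proposition 1 to each fixed index sequence, conditionally on the samples it selects. A union bound gives
$$\Pr[\gamma\text{ is feasible}]\le(m+1)^k\big(1-e^{-a'n}\big)^{m-k}\to0,$$
because $a'<a$. Feasibility is monotone in $\gamma$, so $\Pr[\hat\gamma<\gamma]\to0$.

(ii) The violation sets are halfspaces in the variable $\zeta\zeta^{\sf T}$, so their VC dimension is $O(n^2)$. By the VC bound for consistent hypotheses [16], with probability tending to one every feasible pair $(M,\gamma)$ has violation probability $O(n^2\log m/m)=o(1)$. Theorem 3(iii) gives the lower bound. Its proof shows that every $\gamma>\|G_n\|_\infty$ is feasible. ∎

**Remark 2.** The construction shows why Theorem 1 does not extend to kernels. A nonnegative kernel form can imitate a constant plus an indefinite quadratic form on the shell where the data lie, and still vanish at the origin.

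## 6 Examples

**Lags in series.** For $n$ identical first-order lags with pole $r\in(0,1)$, we have $\bar\tau=1+n(1+r)/(1-r)$. With $r=0.9$, Theorem 2 gives $\delta_*\sim1/(19n)$. Under i.i.d. binary excitation, $\delta_*=0$ already for $n=1$.

**A closed form.** Let $G_n=1+z^{-1}+n^{-1}z^{-n}$, realized by a delay line. Then $w=1$, $G=1+z^{-1}$ and $R(S)=2+2\varrho$, where $\varrho$ is the lag-one correlation of $S$. By the Szegő–Kolmogorov formula, the mean anisotropy is at least $-\frac12\log(1-\varrho^2)$, with equality for a first-order autoregression. Hence
$$\Gamma(a)^2=2+2\sqrt{1-e^{-2a}}.$$
The true gain tends to $2$. The certified gain is $0$ for $\delta>1/(n+1)$, and tends to $\sqrt2$ for $\delta=n^{-100}$. For program (4) to return $1.9$, it needs about $e^{0.52n}$ samples.

**The distillation column of [1].** After forward Euler discretization, the input takes three steps to reach the top composition. Theorem 2(i) then applies with $d=3$ in any stationary regime where four consecutive top compositions are almost surely distinct. In such a regime, every supply rate has a kernel certificate at each $\delta>1/4$.

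## 7 Conclusion

For single-input single-output linear plants of growing order under white Gaussian excitation, we located the violation probability above which kernel certificates are vacuous. Under Assumption 2, we also found the exact limiting gain that they certify below it. The results leave the OC-SVM generalization bound itself intact, and they do not preclude consistency for a fixed plant. They show that, unless $|G|$ is constant, a violation probability certifies the true gain only when it is superexponentially small in the order. Positive semidefinite quadratic storage functions avoid this cost.

## References

[1] X. Ye and W. Tang, "Technical report for dissipativity learning in reproducing kernel Hilbert space," arXiv:2510.27669, 2025.

[2] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[3] W. Tang and P. Daoutidis, "Dissipativity learning control (DLC): Theoretical foundations of input–output data-driven model-free control," *Syst. Control Lett.*, vol. 147, 2021.

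[4] E. J. LoCicero, A. Penne, and L. Bridgeman, "Issues with input-space representation in nonlinear data-based dissipativity estimation," arXiv:2411.13404.

[5] N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, and V. Sindhwani, "Learning stability certificates from data," arXiv:2008.05952.

[6] X. Ye and W. Tang, "Dissipativity analysis of nonlinear systems: A linear–radial kernel-based approach," arXiv:2604.01373, 2026.

[7] M. Sharf, "On the sample complexity of data-driven inference of the $\mathcal L_2$-gain," arXiv:2003.00238.

[8] S. Tu, R. Boczar, and B. Recht, "Minimax lower bounds for $\mathcal H_\infty$-norm estimation," in *Proc. Amer. Control Conf.*, 2019.

[9] J. Mykkeltveit, "A proof of Golomb's conjecture for the de Bruijn graph," *J. Combin. Theory Ser. B*, vol. 13, 1972.

[10] P. Diamond, I. Vladimirov, A. Kurdjukov, and A. Semyonov, "Anisotropy-based performance analysis of linear discrete time invariant control systems," *Int. J. Control*, vol. 74, 2001.

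[11] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[12] S. He, Z.-Q. Luo, J. Nie, and S. Zhang, "Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization," *SIAM J. Optim.*, vol. 19, 2008.

[13] A. Connes, J. Feldman, and B. Weiss, "An amenable equivalence relation is generated by a single transformation," *Ergodic Theory Dynam. Systems*, vol. 1, 1981.

[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[15] T. Graepel, R. Herbrich, and R. C. Williamson, "From margin to sparsity," in *Adv. Neural Inf. Process. Syst.*, vol. 13, 2001.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.
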